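\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\SBM}{\operatorname{SBM}}

\begin{document}

\title{Generic Refinement of Community Estimates\\ That Barely Beat Random Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how poor a community estimate can be and still be refined, as a black box, into an informative one. In a sparse stochastic block model on $n$ nodes, a random guess beats chance by about $\sqrt n$ nodes. We prove that any algorithm that beats chance by $n^{1/2+\delta}$ nodes, even with inverse polynomial probability, can be converted into one that beats chance by a fixed fraction of all nodes with high probability. The conversion costs a polynomial factor in circuit size and an arbitrarily small increase in signal strength. It works below the Kesten--Stigum threshold, for any fixed number of communities, and the exponent $1/2$ is optimal. Thus, away from a critical signal strength, the best achievable gain over chance is either $n^{1/2+o(1)}$ or of order $n$.
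\end{abstract}

\section{Introduction}
\label{sec:intro}

Many procedures for the stochastic block model \cite{HLL} have two stages. A preliminary algorithm gives a rough partition of the nodes, and a second step improves it. Lei and Zhu \cite{LZ} showed that the second step can be generic. By holding out nodes and examining their edges to the rest of the network, they turn any algorithm with a vanishing error rate into an exact one when the degrees are at least a large multiple of $\log n$. Related refinements attain optimal error rates \cite{GMZZ,MNS16}. All of these results start from an estimate that already beats chance on a positive fraction of the nodes.

This paper asks how much a generic refinement really needs from the preliminary algorithm. Above the Kesten--Stigum threshold, an informative partition can be computed from scratch in polynomial time \cite{Massoulie,AS}, so the question has its real content below that threshold. There, with five or more communities, informative partitions can still exist \cite{AS,BMNN}, but finding one is conjectured to be intractable \cite{DKMZ}. The conjecture concerns a gain of order $n$ over chance. It leaves open that an efficient algorithm gains $n^{0.6}$ nodes, say, far more than the $\sqrt n$ gained by a random guess.

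We prove that there is no such middle ground. An algorithm that gains $n^{1/2+\delta}$ nodes with probability $n^{-c}$, for any constants $\delta,c>0$, can be refined into one that gains $\eta n$ nodes with high probability in a model with slightly stronger signal. The constant $\eta$ depends only on the model. Nothing is assumed about how the initial algorithm works.

The closest earlier result is due to Ding, Hua, Slot and Steurer \cite{DHSS}; see also Li \cite{Li}. They use cross validation to convert an estimator into a test. Assuming a form of the low degree conjecture, they deduce that no efficient estimate of the $n\times n$ membership matrix has correlation $n^{-1/2+\delta}$ with the truth. For a partition, this excludes gains above $n^{3/4+o(1)}$. The exponent $3/4$ is a natural limit of that approach, because a smaller gain has no visible effect on held-out edge counts. Our result reaches the exponent $1/2$, and it needs only the hardness of a linear gain. Sohn and Wein \cite{SW} prove unconditional lower bounds for estimators that are low degree polynomials. Without computational constraints, Mossel, Sly and Sohn \cite{MSS} relate linear gain to testing. Our theorem also applies in that setting, and gives a rate that appears to be new (Corollary~\ref{cor:it}).

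Other amplification results are known for planted clique \cite{HiS} and for testing in Gaussian models \cite{NW}. In block models, \cite{DDNS} boosts the success probability of robust algorithms that already have a linear gain. We know of no earlier method that enlarges the gain of an arbitrary algorithm from $o(n)$ to order $n$ below the Kesten--Stigum threshold.

\section{Background}
\label{sec:background}

Fix $d>0$, a probability vector $\pi$ on $[K]$ with positive entries, and a symmetric $K\times K$ matrix $H$. In the model $\SBM(n,H)$ the labels $g_1,\dots,g_n$ are independent with law $\pi$. Given the labels, the entries $A_{uv}$, $u<v$, of the adjacency matrix are independent, with
\[
\Pp(A_{uv}=1\mid g)=p\,\{1+H(g_u,g_v)\},\qquad p=d/n .
\]
The parameters are known and do not change with $n$. A function $\phi$ on $[K]$ is \emph{centered} if $\sum_k\pi_k\phi(k)=0$. Let $T$ be the self-adjoint operator on $L^2(\pi)$ given by
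\[
(T\phi)(k)=\sum_l\pi_lH(k,l)\phi(l),
\]
and let $\lambda$ be its norm. The Kesten--Stigum threshold is $d\lambda^2=1$.

We measure the gain of an estimated membership vector $\hat g$ by its \emph{advantage}
\[
\adv(\hat g)=\max_{k,l}\Big|\sum_{v:\,\hat g_v=l}\big(\one\{g_v=k\}-\pi_k\big)\Big| .
\]
Suppose $\pi$ is uniform. An estimate that is correct on $n/K+a$ nodes, up to a label permutation, has advantage at least $a/K$. Conversely, a partition into two groups with advantage $\eta n$ is correct on at least $n/K+\eta n-o(n)$ nodes. Achieving an advantage of order $n$ is known as weak recovery.

A group of nodes with advantage $a$ contains about $a^2/n$ more or fewer edges than a random group, while its edge count fluctuates by $\sqrt n$. This is why cross validation stops at $a=n^{3/4}$. Cross clustering in the manner of \cite{LZ} does not help either. Passing weak information from the neighbors of a node to the node itself multiplies its size by $\sqrt d\,\lambda$, which is less than one below the threshold.

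Our first idea is to run cross clustering backwards. Suppose that a statistic is correlated with the label of $v$. We hold out $v$, give it artificial neighbors, and record how the statistic responds to an added edge from $v$ to $w$. The response is a statistic for the label of $w$. Since information contracts on the way from $w$ to $v$, it must expand on the way back. After $O(\log n)$ steps, a correlation that was only polynomially small would exceed one. The only escape is that the linearization fails at some step, and such a failure exhibits an algorithm with linear advantage. The contraction is the one behind robust reconstruction on trees \cite{JM} and the cavity method \cite{EKJ}. Here it is applied to algorithms instead of posterior means. We also guess the labels of $O(\log n)$ nodes, a device familiar from \cite{GL,AKK}.

This argument bounds the correlation of a statistic with a product of $j$ labels by about $n^{-j/4}$. For even $j$ that is the true order, because short paths may join the $j$ nodes in pairs. It leads once again to the exponent $3/4$.

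The second idea removes the effect of these paths. Let $\phi$ be a centered eigenfunction of $T$ with eigenvalue $\theta$. Define the \emph{innovation} at $v$ by
\begin{equation}\label{eq:xi}
\xi_v=\phi(g_v)+\frac{\theta}{1-\theta^2}\sum_wA_{vw}\{\theta\phi(g_v)-\phi(g_w)\}+\theta p\sum_w\phi(g_w).
\end{equation}
The vector $\xi$ is a centered Bethe Hessian \cite{SKZ} applied to $\phi(g)=(\phi(g_v))_{v\le n}$. Its useful property is that no single neighbor's label predicts $\xi_v$. Each innovation therefore behaves like two labels, and the bound $n^{-j/4}$ becomes $n^{-j/2}$. We then return from innovations to labels with an approximate inverse of norm $n^{o(1)}$.

Together these ideas give an algorithm that has linear advantage with inverse polynomial probability. Algorithm 1 makes it reliable by resampling and a final sample split.

\begin{figure}[t]
\begin{center}
\fbox{\parbox{5.2in}{
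\begin{center}{\sf Algorithm 1: Resample and Select}\end{center}
\textbf{Input:} a graph from $\SBM(n',(1+\epsilon)H)$; a number of trials.\\
\textbf{Require subroutine:} an algorithm $\mathcal Y$ mapping graphs on $n$ nodes to $\mathbb R^n$.
\begin{enumerate}
\item Split the nodes into $\mathcal V_1$, of size $\lceil(1+\epsilon/4)n\rceil$, and the rest $\mathcal V_2$.
\item In each trial, draw a uniform injection $\iota:[n]\to\mathcal V_1$ and take the induced graph. Keep each entry with probability $a=n'/\{(1+\epsilon)n\}$. Otherwise redraw it as Bernoulli$(q)$, where $(1-a)q=\epsilon p/(1+\epsilon)$. Run $\mathcal Y$ to get $y$, and record all sets $\iota(\{i:y_i>t\})$ and $\iota(\{i:y_i<-t\})$, $t\ge0$.
\item For a recorded set $\mathcal U$, let $D_v=\sum_{w\in\mathcal U}A_{vw}$ and
\[
\mathrm{score}(\mathcal U)=\frac1{|\mathcal V_2|}\sum_{v\in\mathcal V_2}\big\{(D_v-d|\mathcal U|/n')^2-D_v\big\}.
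\]
Output the partition into the set with the highest score and its complement.
\end{enumerate}
}}
\end{center}
\end{figure}

\section{Main results for stochastic block models}
\label{sec:main}

\paragraph{Terminology}
An event holds \emph{with high probability} if it fails with probability $O(1/n)$. A quantity is \emph{negligible} if it is $O(n^{-C})$ for every $C$. An \emph{algorithm of size $s$} is a Boolean circuit with at most $s$ gates, which may use random bits. Given a sequence $s_n\ge n$, we call an algorithm \emph{efficient} if its size is $s_nn^{O(1)}$. The main case is that of polynomial $s_n$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Y\|_2=(\E Y^2)^{1/2}$. The notation $a\lesssim b$ means $a\le(\log n)^{O(1)}b$.

Our assumptions are as follows.
\begin{enumerate}
\item[(A1)] $H\ne0$, every row of $H$ is centered, and $1+H(k,l)>0$ for all $k,l$.
\item[(A2)] $d\lambda^2<1$.
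\item[(A3)] There are constants $\delta,c>0$ and an infinite set $\mathcal N$ such that, for $n\in\mathcal N$, an initial algorithm $\mathcal S$ of size $s_n$ has advantage at least $n^{1/2+\delta}$ in $\SBM(n,H)$ with probability at least $n^{-c}$.
\end{enumerate}

The centering in A1 says that all communities have the same expected degree. Without it, the degrees alone give a linear advantage. Positivity implies $\lambda<1$, so \eqref{eq:xi} is well defined. If A2 fails, then $(1+\epsilon)H$ is above the threshold for every $\epsilon>0$, and \cite{AS} gives a linear advantage with no initial algorithm. Assumption A3 takes the place of the vanishing error rate required in \cite{LZ}.

\begin{theorem}[Refinement from any polynomial gain over guessing]\label{thm:main}
Under A1 and A2 there is a constant $\eta>0$, depending only on $(\pi,d,H)$, with the following property. Suppose A3 holds, and let $\epsilon\in(0,1]$ satisfy $1+(1+\epsilon)H\ge0$. Then there is a constant $C$ such that, for every large $n\in\mathcal N$ and every integer $n'\in[(1+\epsilon/3)n,(1+\epsilon/2)n]$, some algorithm of size $s_nn^C$ has advantage at least $\eta n'$ in $\SBM(n',(1+\epsilon)H)$ with high probability.
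\end{theorem}

If A3 holds for all large $n$, the conclusion holds for all large $n'$. The theorem is false with $\delta=0$. Indeed, a random guess then satisfies A3, while for two symmetric communities no estimator has linear advantage below the threshold \cite{MNS15}.

The proof, given in Section~\ref{sec:proofs}, studies what happens if a linear advantage cannot be obtained even rarely. Let $\eta_0>0$ be a small constant depending only on $(\pi,d,H)$, to be fixed in Section~\ref{sec:joint}. Consider the following condition on an infinite set of values of $n$.
\begin{enumerate}
\item[(N)] For every $C$ and all large $n$ in the set, every vector $y\in\mathbb R^n$ computed from $A$ by an algorithm of size $s_nn^C$ satisfies
\begin{equation}\label{eq:N}
\Pp\Big(\max_k\Big|\sum_zy_zH(k,g_z)\Big|>\eta_0\sqrt n\,\|y\|\Big)\le n^{-C}.
\end{equation}
\end{enumerate}

The four lemmas below assume A1 and A2. Where (N) is assumed, $n$ ranges over the corresponding set, and the bounds are uniform once the constants in the size bound $s_nn^{O(1)}$ and in $O(\log n)$ are fixed.

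\begin{lemma}[Joint correlations]\label{lem:joint}
Assume (N) and fix $j\ge0$. Let $F$ be a function of the labels of $O(\log n)$ given nodes that is centered in each of $j$ of its arguments. Every efficiently computable $Y=Y(A)$ satisfies
\[
|\E\,YF|\lesssim n^{-j/4}\,\|F\|_\infty\|Y\|_2 .
\]
\end{lemma}

\begin{lemma}[Innovations are unpredictable]\label{lem:innov}
Assume (N) and fix an even $j\ge2$. Every efficiently computable vector $y=y(A)$ with $\|y\|\le1$ satisfies $\E\langle y,\xi\rangle^j\lesssim1$.
\end{lemma}

\begin{lemma}[From innovations to labels]\label{lem:invert}
For all $\delta,C>0$, an algorithm of polynomial size computes from $A$ a matrix $M$ such that, with probability $1-O(n^{-C})$,
\[
\|M\|\le n^\delta\qquad\text{and}\qquad\|\phi(g)-M\xi\|\le n^\delta .
\]
\end{lemma}

\begin{lemma}[Accuracy of Algorithm 1]\label{lem:select}
Let $\epsilon,n'$ be as in Theorem~\ref{thm:main}. Suppose the output of $\mathcal Y$ violates \eqref{eq:N} for a fixed $C$. Then Algorithm 1, with polynomially many trials, has advantage at least $\eta n'$ with high probability. Here $\eta>0$ depends only on $\eta_0$ and $(\pi,d,H)$.
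\end{lemma}

\section{Extension to scores, lists and unrestricted estimators}
\label{sec:extension}

Spectral and variational methods return real scores for the nodes. These can be refined in the same way.

\begin{theorem}[Refinement of scores]\label{thm:scores}
Theorem~\ref{thm:main} remains true if in A3 the algorithm $\mathcal S$ returns a vector $x$ with $\|x\|\le1$ and
\[
\Pp\big(|\langle x,\phi(g)\rangle|\ge n^\delta\big)\ge n^{-c}
\]
for some fixed centered function $\phi$.
\end{theorem}

Say that weak recovery is \emph{hard} at $H$ if, for every $\eta>0$, no algorithm of polynomial size has advantage $\eta n$ with high probability along an infinite set of $n$. This excludes only algorithms that are both accurate and reliable. It turns out to exclude all polynomial progress.

\begin{corollary}[Lists]\label{cor:list}
Assume A1 and A2, and suppose weak recovery is hard at $(1+\epsilon)H$ for some $\epsilon$ as in Theorem~\ref{thm:main}. Let an algorithm of polynomial size output a list of membership vectors in $\SBM(n,H)$. For every $\delta>0$, the probability that some vector on the list has advantage $n^{1/2+\delta}$ or more is negligible.
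\end{corollary}

For example, the list may contain every state visited by a polynomial time Markov chain or local search, over polynomially many restarts.

Since $s_n$ is arbitrary, we also obtain a statement that involves no computational hypothesis.

\begin{corollary}[The rate below the information threshold]\label{cor:it}
Assume A1 and A2. Suppose that, for some $\epsilon$ as in Theorem~\ref{thm:main}, every estimator has $\adv/n\to0$ in probability in $\SBM(n,(1+\epsilon)H)$. Then in $\SBM(n,H)$, for every $\delta>0$,
\[
\sup_{\hat g}\Pp\big(\adv(\hat g)\ge n^{1/2+\delta}\big)\quad\text{is negligible.}
\]
\end{corollary}

For $K=2$ and uniform $\pi$, it is shown in \cite{MNS15} that every estimator has $\adv/n\to0$ in probability when $d\lambda^2\le1$. In that case the conclusion holds under A1 and A2 alone.

\section{Discussion}
\label{sec:discussion}

\paragraph{The nature of the refinement.}
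The initial algorithm is only ever run on modified copies of the input graph, and the proof is unchanged if $\mathcal S$ is supplied as an oracle gate. The construction is nonuniform: choices that depend on $n$, the model and $\mathcal S$, but not on the data, are built into the circuit. The polynomial overhead is large, and grows as $d\lambda^2\uparrow1$ or as $\epsilon,\delta\downarrow0$. The result describes the structure of the problem and is not meant as a practical method.

\paragraph{Dependence on the signal strength.}
The factor $1+\epsilon$ is used only in Algorithm 1. At the original signal strength, and on the original $n$ nodes, the proof already turns A3 into a linear advantage with inverse polynomial probability.

\paragraph{Open problems.}
We do not know whether the factor $n^\delta$ can be replaced by any diverging factor when the success probability is constant. Our proof uses bounded expected degrees, so that each backward step has constant cost, and it uses positive edge probabilities. It would be interesting to remove these restrictions, and to cover the degree corrected models treated in \cite{LZ}.

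\section{Proof of main results}
\label{sec:proofs}

Fix $b\ge1$ with $1/b\le1+H(k,l)\le b$ for all $k,l$. The letter $C$ denotes constants that may change from line to line. We use repeatedly that a binomial variable with bounded mean exceeds $\log n$ with negligible probability. After the normalizations below, the numbers handled by our circuits are polynomially bounded. Arithmetic with $O(\log n)$ digits then makes rounding errors smaller than any prescribed power of $1/n$, and we do not display them.

\subsection{Proofs of the theorems and corollaries}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:scores}]
Theorem~\ref{thm:main} follows from Theorem~\ref{thm:scores}. To see this, take $x_v=n^{-1/2}\one\{\hat g_v=l\}$ and $\phi=\one\{\cdot=k\}-\pi_k$ for the best pair $(k,l)$, dividing $\mathcal N$ into finitely many parts according to that pair.

We show that (N) cannot hold on an infinite subset of $\mathcal N$. Suppose it does. Let $\phi$ be a centered eigenfunction of $T$, and take $M$ from Lemma~\ref{lem:invert} with parameters $\delta/3$ and $c+1$. Put $y=n^{-\delta/3}M^{\mathsf T}x$ if this vector has norm at most one, and $y=0$ otherwise. With probability $1-O(n^{-c-1})$,
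\[
|\langle x,\phi(g)\rangle|\le n^{\delta/3}\big(|\langle y,\xi\rangle|+1\big).
\]
By Lemma~\ref{lem:innov} with $j$ large and Markov's inequality, $|\langle y,\xi\rangle|\le n^{\delta/3}$ with probability $1-O(n^{-c-1})$. Every centered function is a linear combination of centered eigenfunctions, so this contradicts the assumption on $x$.

It follows that, for some $C$ and all large $n\in\mathcal N$, an algorithm of size $s_nn^C$ violates \eqref{eq:N}. Otherwise we could choose $n_1<n_2<\cdots$ in $\mathcal N$ with no violation at $n_i$ for $C=i$, and (N) would hold on this sequence. Lemma~\ref{lem:select} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:list} and~\ref{cor:it}]
If Corollary~\ref{cor:list} failed, a uniformly chosen entry of the list would satisfy A3 with polynomial $s_n$. If Corollary~\ref{cor:it} failed, a deterministic estimator would satisfy A3 with $s_n=2^{O(n^2)}$. In both cases Theorem~\ref{thm:main} contradicts the hypothesis.
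\end{proof}

\subsection{Proofs for joint correlations}\label{sec:joint}

A \emph{statistic with seed set $S$} is a number computed by a deterministic circuit from $A$ and the labels $g_S$, where $S\subset[n]$ is fixed. Under (N), the probability in \eqref{eq:N} is negligible also for efficient vectors that use $O(\log n)$ seeds. This follows from a union bound over the polynomially many values of $g_S$.

Define
\[
m_j(s,r)=\sup\ \frac{\big|\E\,Y\prod_{u\in U}\phi_u(g_u)\big|}{\|Y\|_2}.
\]
The supremum is over nonzero statistics $Y$ of size $s$ with at most $r$ seeds, sets $U$ of $j$ nodes that are not seeds, and centered functions $\phi_u$ of norm at most one in $L^2(\pi)$. We call the nodes of $U$ \emph{marked}. Note that $m_j\le1$, and that $m_j$ is nondecreasing in $s$ and $r$.

We first describe the effect of holding out one node. Let $Y$ be an efficient statistic of size $s\ge n$ with $O(\log n)$ seeds, such that $\|Y\|_2\le1$ and $|Y|\le n^{O(1)}$. Fix a node $v$ that is not a seed. For $\Gamma\subset[n]\setminus\{v\}$, let $y(\Gamma)$ be the value of $Y$ when the neighborhood of $v$ is replaced by $\Gamma$, and put
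\[
\partial_wy(\Gamma)=y(\Gamma\cup\{w\})-y(\Gamma\setminus\{w\}).
\]
For $t\in[0,1]$, let $\E_{t,k}$ average over a set $\Gamma$ that contains each $z\ne v$ independently with probability $p\{1+tH(k,g_z)\}$. The labels of the other nodes and the edges among them are held fixed. Thus $\E_{1,k}$ is the true law of the neighborhood given $g_v=k$, while $\E_0=\E_{0,k}$ involves no labels. Sums over $w$ and $z$ in this subsection exclude $v$. Set
\[
x_w=\E_0\partial_wy,\qquad
e_w(t,k)=\frac{d}{dt}\E_{t,k}\partial_wy=p\sum_{z\ne w}H(k,g_z)\,\E_{t,k}\partial_z\partial_wy .
\]
Taylor's formula in $t$ gives
\begin{equation}\label{eq:taylor}
\E_{1,k}y=\E_0y+p\sum_wH(k,g_w)\Big\{x_w+\int_0^1(1-t)e_w(t,k)\,dt\Big\}.
\end{equation}

\begin{lemma}[Holding out a node]\label{lem:holdout}
Assume (N). For large $n$ the following hold for all $t,k$, with $C$ depending only on $(\pi,d,H)$.
\begin{enumerate}
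\item[(a)] There are randomly chosen statistics $X_w,Z_w$ of size $Cs$ whose means over the random choice are $x_w$ and $e_w(t,k)$, and $p\sum_w\E(X_w^2+Z_w^2)\le C$. The statistic $X_w$ needs no new seeds. The new seeds of $Z_w$ exclude $w$. They consist of at most one uniformly chosen node and a set containing each node independently with probability at most $2b^3p$.
\item[(b)] $p\sum_w\|e_w(t,k)\|_2^2\le C\eta_0^2$.
\item[(c)] $p\sum_w\|x_w\|_2^2\le(1+C\eta_0)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:joint}]
It suffices to prove that
\begin{equation}\label{eq:mj}
m_j(s,r)\lesssim n^{-j/4}\qquad\text{whenever } s=s_nn^{O(1)},\ r=O(\log n).
\end{equation}
Indeed, we may fix the random bits of $Y$, expand $F$ in an orthonormal basis of centered functions in its $j$ centered arguments, and make its other arguments seeds.

We use induction on $j$. The case $j=0$ is trivial. For $j\ge1$, take $Y$, its seed set $S$, and $U,(\phi_u)$ as in the definition of $m_j(s,r)$, with $s\ge n$ and $\|Y\|_2=1$. Replacing $Y$ by $Y\one\{|Y|\le n^j\}$ changes the correlation by $O(n^{-j})$. Choose $v\in U$, and put $U'=U\setminus\{v\}$ and $\Phi=\prod_{u\in U'}\phi_u(g_u)$. Since $\phi_v$ is centered, \eqref{eq:taylor} gives
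\begin{align}
\E[Y\Phi\,\phi_v(g_v)]={}&p\sum_w\E\big[x_w\Phi\,(T\phi_v)(g_w)\big]\notag\\
&+\sum_k\pi_k\phi_v(k)\int_0^1(1-t)\,p\sum_w\E\big[e_w(t,k)\,\Phi\,H(k,g_w)\big]dt .\label{eq:back}
\end{align}
The right side is unchanged if $x_w,e_w$ are replaced by averages $\bar X_w,\bar Z_w$ of $L$ independent copies of $X_w,Z_w$. These have size at most $Bs$, for a constant $B$ depending on $L$. By Lemma~\ref{lem:holdout},
\begin{equation}\label{eq:bars}
p\sum_w\E\bar X_w^2\le(1+C\eta_0)^2+C/L,\qquad p\sum_w\E\bar Z_w^2\le C\eta_0^2+C/L .
\end{equation}
The number of new seeds is stochastically at most $J=L+\mathrm{Bin}(Ln,2b^3p)$. We condition on the random choices and divide the terms of \eqref{eq:back} into two kinds.

\emph{Regular terms.} Suppose $w\notin S\cup U'$ and no new seed lies in $U'$. Then the term is a correlation with the $j$ marked nodes $U'\cup\{w\}$. The functions $T\phi_v$ and $H(k,\cdot)$ are centered, with norms at most $\lambda$ and $C$. Apply the Cauchy--Schwarz inequality over $w$ and the random choices, and use $np=d$. The regular terms contribute at most $\kappa\,\|m_j(Bs,r+J)\|_2$, where
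\[
\kappa=\lambda\sqrt d\,\{(1+C\eta_0)^2+C/L\}^{1/2}+C(\eta_0^2+1/L)^{1/2}.
\]
By A2 we can fix $\eta_0$ and $L$, depending only on $(\pi,d,H)$, so that $\kappa<1$.

\emph{Exceptional terms.} Let $a$ be the number of new seeds in $U'$, let $a'=\one\{w\in S\cup U'\}$, and suppose $a+a'\ge1$. At least $i=\max(j-a-2a',0)$ nodes are not seeds and carry exactly one centered factor. Keep $i$ of them marked, make the other nodes of $U'\cup\{w\}$ seeds, and absorb their factors into the statistic. Since $i<j$, the induction hypothesis bounds the term by $n^{-(j-a-2a')/4}$ times the norm of the statistic, up to logarithmic factors. The event that there are more than $\log n$ new seeds contributes a negligible amount.

Each value of $a$ has probability $O(n^{-a})$, and $a'=1$ for at most $r+j$ nodes $w$. Therefore
\[
p\sum_w\E\,n^{a/2+a'}=O(1+r).
\]
By Cauchy--Schwarz and \eqref{eq:bars}, the exceptional terms contribute $\lesssim n^{-j/4}$.

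We have shown that, throughout the range in \eqref{eq:mj},
\begin{equation}\label{eq:recursion}
m_j(s,r)\le\kappa\,\|m_j(Bs,r+J)\|_2+(\log n)^{O(1)}n^{-j/4}.
\end{equation}
Let $r_i=r+J_1+\dots+J_i$ with independent copies of $J$, and let $I=\lceil j\log n/\log(1/\kappa)\rceil$. Then $B^Is=s_nn^{O(1)}$. By a Chernoff bound, $r_I\le C\log n$ with probability at least $1-n^{-2j}$ if $C$ is large. So \eqref{eq:recursion} and Minkowski's inequality give, for $i<I$,
\[
\|m_j(B^is,r_i)\|_2\le\kappa\,\|m_j(B^{i+1}s,r_{i+1})\|_2+(\log n)^{O(1)}n^{-j/4}.
\]
Iterating, and using $m_j\le1$ and $\kappa^I\le n^{-j}$, proves \eqref{eq:mj}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:holdout}]
(a) Let $\Gamma^+$ contain each node other than $v,w$ independently with probability $2b^3p$. Let $\rho$ be the likelihood ratio, at $\Gamma^+$, of inclusion probability $bp$ against $2b^3p$. Then $\rho\le C(2b^2)^{-|\Gamma^+|}$. Obtain $\Gamma$ by keeping each $u\in\Gamma^+$ with probability $\{1+tH(k,g_u)\}/b$. This uses only the labels of $\Gamma^+$, and no labels if $t=0$. Let $z$ be uniform on $[n]$, and define
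\[
X_w=\rho\,\partial_wy(\Gamma)\quad(\text{with }t=0),\qquad
Z_w=d\rho\,\one\{z\ne v,w\}H(k,g_z)\,\partial_z\partial_wy(\Gamma).
\]
These have the required means, sizes and seeds.

For a set $I$ of one or two nodes, write $\partial_I$ for the corresponding difference operator. Under $\E_{t,k}$, the probability that $\Gamma\setminus I=\Gamma_0$ is at most $(bp)^{|\Gamma_0|}$. In a second moment, use one factor $\rho$ to change measure and bound the other by $C(2b^2)^{-|\Gamma\setminus I|}$. This gives
\begin{align}
&p\sum_w\E\big[\rho^2(\partial_wy)^2\big]+p^2\sum_{w\ne z}\E\big[\rho^2(\partial_z\partial_wy)^2\big]\notag\\
&\qquad\le C\sum_{1\le|I|\le2}p^{|I|}\sum_{\Gamma_0\cap I=\emptyset}\Big(\frac p{2b}\Big)^{|\Gamma_0|}\sum_{I'\subset I}\|y(\Gamma_0\cup I')\|_2^2\notag\\
&\qquad\le C\sum_{\Gamma'}(1+|\Gamma'|)^2\Big(\frac p{2b}\Big)^{|\Gamma'|}\|y(\Gamma')\|_2^2\ \le\ C\|Y\|_2^2 .\label{eq:energy}
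\end{align}
For the second inequality, fix $\Gamma'=\Gamma_0\cup I'$. There are at most $|\Gamma'|^{|I'|}$ choices of $I'$ and $n^{|I\setminus I'|}$ choices of $I\setminus I'$ with given sizes. The last inequality holds because, whatever the labels, the true neighborhood of $v$ equals $\Gamma'$ with probability at least $C^{-1}(p/b)^{|\Gamma'|}$. Part (a) follows from \eqref{eq:energy}.

(b) The variable $e_w(t,k)$ is the mean of $\rho\,p\sum_{z\ne w}H(k,g_z)\partial_z\partial_wy(\Gamma)$ over the random choices defining $\Gamma$. Fix these choices with $|\Gamma^+|\le\log n$. The vector $(\partial_z\partial_wy(\Gamma))_z$, with zeros at $v$ and $w$, is efficient, is polynomially bounded, and uses $O(\log n)$ seeds. By (N), up to a negligible error,
\[
\Big\|p\sum_{z\ne w}H(k,g_z)\,\partial_z\partial_wy(\Gamma)\Big\|_2^2\le d\eta_0^2\,p\sum_{z\ne w}\|\partial_z\partial_wy(\Gamma)\|_2^2 .
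\]
Larger sets $\Gamma^+$ contribute a negligible amount. Now apply Jensen's inequality and \eqref{eq:energy}.

(c) Put $q_{k,w}=p\{1+H(k,g_w)\}$. Bessel's inequality for the independent edges at $v$ gives
\[
\E_{1,k}y^2\ge\sum_wq_{k,w}(1-q_{k,w})\Big\{x_w+\int_0^1e_w(t,k)\,dt\Big\}^2 .
\]
Average over $k\sim\pi$ and over the rest of the network. The left side becomes $\|Y\|_2^2\le1$. Since $x_w$ does not depend on $k$ and $\sum_k\pi_kq_{k,w}=p$, the triangle inequality and (b) give
\[
\Big(p\sum_w\|x_w\|_2^2\Big)^{1/2}\le(1-bp)^{-1/2}+C\eta_0 .\qedhere
\]
\end{proof}

\subsection{Proofs for innovations}

Constants in this subsection may depend on $j$. Call a tuple of nodes \emph{separated} if their pairwise distances in the graph are at least three and their degrees are at most $\log n$.

\begin{lemma}[Products of innovations]\label{lem:product}
Assume (N). Let $U$ be a set of $j\ge2$ nodes, and let $Y=Y(A)$ be efficiently computable and vanish unless $U$ is separated. Then
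\[
\Big|\E\,Y\prod_{v\in U}\xi_v\Big|\lesssim n^{-j/2}\|Y\|_2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:innov}]
Fix the random bits of the algorithm. At a negligible cost, set $y=0$ when some degree exceeds $\log n$. Otherwise $|\xi_v|\le C\log n$ for all $v$. Let $X=\langle y,\xi\rangle$, and let $Z$ be the sum of $\prod_{i\le j}y_{v_i}\xi_{v_i}$ over all separated tuples $(v_1,\dots,v_j)$. By Lemma~\ref{lem:product} and Cauchy--Schwarz,
\[
|\E Z|\lesssim n^{-j/2}\sum_{v_1,\dots,v_j}\|y_{v_1}\cdots y_{v_j}\|_2\le\big(\E\|y\|^{2j}\big)^{1/2}\le1 .
\]

To compare $Z$ with $X^j$, expand $\prod_{i<i'}(1-\one\{\mathrm{dist}(v_i,v_{i'})\le2\})$. This writes $Z$ as a signed sum over graphs on $[j]$, and each term factors over the components of its graph. An isolated index contributes $X$. A component with $m\ge2$ indices contributes a sum over $m$-tuples of diameter at most $2m$. Each node belongs to $(\log n)^{O(1)}$ such tuples, and $\prod_i|y_{v_i}|\le m^{-1}\sum_i|y_{v_i}|^m$. So this sum is $\lesssim\sum_v|y_v|^m\le1$ in absolute value.

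The empty graph contributes $X^j$, and every other graph has at most $j-2$ isolated indices. Hence $|Z-X^j|\lesssim1+|X|^{j-2}$. It follows that $\E X^j\lesssim1+(\E X^j)^{1-2/j}$, and so $\E X^j\lesssim1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
We hold out all of $U$. Let $\mathcal O=[n]\setminus U$, and let $f=(f_1,\dots,f_K)$ be the vector of centered label frequencies,
\[
f_l=\frac1{|\mathcal O|}\sum_{w\in\mathcal O}(\one\{g_w=l\}-\pi_l).
\]

\emph{Step 1: a rule for counting powers of $n$.} Let $\Gamma\subset\mathcal O$ have at most $j\log n$ nodes. Consider a term $n^{-c}F(g_\Gamma)P(f)$, where $F$ is centered in $a$ of its arguments and $P$ is a monomial of bounded degree $i$. Define its \emph{order} to be $4c+a+i$. If the order is at least $2j$, then every efficient $Y'=Y'(A)$ satisfies
\begin{equation}\label{eq:order}
|\E\,Y'n^{-c}F(g_\Gamma)P(f)|\lesssim n^{-j/2}\|F\|_\infty\|Y'\|_2 .
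\end{equation}
To prove this we may assume $a\le2j$. Write $P(f)$ as the average of a product of centered functions of $g_{z_1},\dots,g_{z_i}$, where the $z$'s are independent and uniform on $\mathcal O$. Call a $z$ a collision if it lies in $\Gamma$ or equals an earlier one. The probability of $h$ collisions is $\lesssim n^{-h}$. With $h$ collisions, the full product is still centered in at least $a+i-2h$ nodes. Lemma~\ref{lem:joint} now gives \eqref{eq:order}.

\emph{Step 2: conditioning on the neighborhoods.} Let $\boldsymbol\Gamma=(\Gamma_v)_{v\in U}$ range over families of disjoint subsets of $\mathcal O$, each of size at most $\log n$, and let $\Gamma$ be their union. Let $y_{\boldsymbol\Gamma}$ be the value of $Y$ when the nodes of $U$ are given these neighborhoods. It depends only on the graph on $\mathcal O$. Then
\begin{equation}\label{eq:cond}
\E\,Y\prod_{v\in U}\xi_v=\sum_{\boldsymbol\Gamma}p^{|\Gamma|}\,\E\Big[y_{\boldsymbol\Gamma}\prod_{\{u,v\}\subset U}\{1-p-pH(g_u,g_v)\}\prod_{v\in U}G_v\Big],
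\end{equation}
where, with $\xi_v$ evaluated at the neighborhood $\Gamma_v$,
\[
G_v=\xi_v\prod_{w\in\Gamma_v}\{1+H(g_v,g_w)\}\prod_{w\in\mathcal O\setminus\Gamma_v}\{1-p-pH(g_v,g_w)\}.
\]
By A1 and $\sum_lf_l=0$, the last product equals
\[
\exp\Big\{-d-d\sum_lH(g_v,l)f_l+n^{-1}\Big(\beta_0+\sum_l\beta_lf_l\Big)\Big\},
\]
where the $\beta$'s are $O(1+|\Gamma_v|)$ and depend only on the labels of $v$ and $\Gamma_v$. Replace it by its Taylor polynomial of degree $j$ in $f$. Since $\E\|f\|^{2j}=O(n^{-j})$, this changes the expectation in \eqref{eq:cond} by at most $C^{1+|\Gamma|}n^{-j/2}\|y_{\boldsymbol\Gamma}\|_2$.

The last term of \eqref{eq:xi} equals $\theta(d-jp)\sum_l\phi(l)f_l+\theta p\sum_{u\in U}\phi(g_u)$. Thus $G_v$ has become $e^{-d}G_v^0(g_v)$ plus corrections, where
\begin{align*}
G_v^0(k)={}&\Big[\phi(k)+\frac\theta{1-\theta^2}\sum_{w\in\Gamma_v}\{\theta\phi(k)-\phi(g_w)\}+\theta d\sum_l\phi(l)f_l\Big]\\
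&\times\prod_{w\in\Gamma_v}\{1+H(k,g_w)\}\times\sum_{i=0}^j\frac1{i!}\Big(-d\sum_lH(k,l)f_l\Big)^i .
\end{align*}
Each correction is $n^{-1}$ times a polynomial in $f$ of bounded degree. Its coefficients are at most $C^{1+|\Gamma_v|}$ in absolute value, and depend on the labels of $v$, of $\Gamma_v$, and of at most one other node of $U$.

\emph{Step 3: the cancellation.} Let $\bar G_v=\sum_k\pi_kG_v^0(k)$. Regard it as a polynomial in a formal variable $f$, and take the Hoeffding decomposition of each coefficient in the labels of $\Gamma_v$ under $\pi$. We claim that all terms of order zero or one vanish.

Averaging $g_w$ against the weight $1+H(k,g_w)$ turns $\phi(g_w)$ into $\theta\phi(k)$, and so removes the summand $\theta\phi(k)-\phi(g_w)$. Hence the constant coefficient of $\bar G_v$ has mean $\sum_k\pi_k\phi(k)=0$. Its conditional mean given a single label $g_w$ is
\begin{align*}
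&\sum_k\pi_k\Big[\phi(k)+\frac{\theta}{1-\theta^2}\{\theta\phi(k)-\phi(g_w)\}\Big]\{1+H(k,g_w)\}\\
&\qquad=\theta\phi(g_w)+\frac{\theta(\theta^2-1)}{1-\theta^2}\phi(g_w)=0 .
\end{align*}
The part of $\bar G_v$ that is linear in $f$ has mean
\[
\theta d\sum_l\phi(l)f_l-d\sum_{k,l}\pi_k\phi(k)H(k,l)f_l=0 .
\]
This proves the claim.

\emph{Step 4: summation.} Expand the product in \eqref{eq:cond}, treating $-p-pH(g_u,g_v)$ also as a correction. Each correction carries a factor $n^{-1}$ and involves at most two nodes of $U$. So in a term with $c$ corrections, at least $j-2c$ nodes $v$ have their label appearing only in $G_v^0(g_v)$. Averaging those labels gives factors $\bar G_v$, each a sum of terms of order at least two. The sets $\Gamma_v$ are disjoint, so orders add. After averaging the remaining labels of $U$, every term has order at least $2(j-2c)+4c=2j$.

The number of terms and their coefficients are at most $C^{1+|\Gamma|}$. By \eqref{eq:order} and Cauchy--Schwarz,
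\begin{align*}
\Big|\E\,Y\prod_{v\in U}\xi_v\Big|&\lesssim n^{-j/2}\sum_{\boldsymbol\Gamma}(Cp)^{|\Gamma|}\|y_{\boldsymbol\Gamma}\|_2\\
&\le n^{-j/2}\Big(\sum_{\boldsymbol\Gamma}(bC^2p)^{|\Gamma|}\Big)^{1/2}\Big(\sum_{\boldsymbol\Gamma}(p/b)^{|\Gamma|}\|y_{\boldsymbol\Gamma}\|_2^2\Big)^{1/2}.
\end{align*}
The first sum is at most $(1+bC^2p)^{jn}=O(1)$. The second is $O(\|Y\|_2^2)$, because given any labels the neighborhoods equal $\boldsymbol\Gamma$ with probability at least $C^{-1}(p/b)^{|\Gamma|}$.
\end{proof}

\subsection{Proofs for the approximate inverse}

The inverse is a sum over self-avoiding paths, as in \cite{Massoulie,HS}. The cancellation it exploits is the one behind the weighted Ihara--Bass formula \cite{WF}. For $v\ne w$ put
\[
W_{vw}=\theta\,\frac{A_{vw}-p}{1-p},\qquad c_{vw}=\frac{W_{vw}^2\,\phi(g_v)-W_{vw}\,\phi(g_w)}{1-W_{vw}^2}.
\]
A \emph{path} $\gamma$ is a sequence of distinct nodes in the complete graph. Its length $|\gamma|\ge0$ is its number of edges, and $W_\gamma$ is the product of $W$ along it. Let
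\[
\zeta=\lambda\max(1,\sqrt d)<1,\qquad R=\lceil\log n/\log(1/\zeta)\rceil .
\]

\begin{lemma}[Path counting]\label{lem:paths}
Fix $m$. Consider tuples consisting of paths $\gamma_i$ of length at most $R$ and of ordered pairs $(v_i,w_i)$, with at most $m$ members in all. Regard each pair as a path of length one. Suppose the union of the members has $V$ nodes and $E$ edges. For every integer $\tau\ge0$,
\[
\sum_{\text{tuples with }V-E\le\tau}\zeta^{-\sum_i|\gamma_i|}\,\Big|\E\prod_iW_{\gamma_i}\prod_ic_{v_iw_i}\Big|\lesssim n^\tau .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:invert}]
Let $\xi_v^*=\phi(g_v)+\sum_{w\ne v}c_{vw}$. On edges $W_{vw}=\theta$, and on non-edges $c_{vw}=\theta p\,\phi(g_w)+O(p^2)$. Comparing with \eqref{eq:xi}, we get $\|\xi^*-\xi\|=O(n^{-1/2}\log n)$ when all degrees are at most $\log n$.

Let $M_{uv}$ be the sum of $W_\gamma$ over paths from $u$ to $v$ of length at most $R$. The matrix $M$ is symmetric. Writing $v$ for the last node of $\gamma$,
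\[
(M\xi^*)_u=\sum_{\gamma\text{ from }u,\ |\gamma|\le R}W_\gamma\Big\{\phi(g_v)+\sum_{w\ne v}c_{vw}\Big\}.
\]
A direct calculation shows that
\[
c_{vw}+W_{vw}\{\phi(g_w)+c_{wv}\}=0 .
\]
So if $|\gamma|<R$ and $w\notin\gamma$, the term $W_\gamma c_{vw}$ cancels two terms belonging to the path $\gamma$ extended by $w$. What remains is
\[
M\xi^*=\phi(g)+\Delta'+\Delta''.
\]
Here $\Delta'_u$ is the sum of $W_\gamma c_{vw}$ over paths from $u$ with $|\gamma|=R$ and $w\notin\gamma$. Similarly, $\Delta''_u$ is the sum over paths from $u$ and nodes $w\in\gamma$ other than the last two.

Fix an integer $q\ge1$, expand each of the following moments, and apply Lemma~\ref{lem:paths}.
\begin{itemize}
\item In $\E\operatorname{tr}M^{2q}$ the union is connected, so $V-E\le1$. The moment is $\lesssim n$.
\item In $\E\|\Delta'\|^{2q}$ we have $V-E\le q$, and the paths have total length $2qR$. The moment is $\lesssim n^q\zeta^{2qR}\le1$.
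\item In $\E\|\Delta''\|^{2q}$ every component of the union contains a cycle, so $V-E\le0$. The moment is $\lesssim1$.
\end{itemize}
For $q$ large, Markov's inequality shows that $\|M\|$, $\|\Delta'\|$ and $\|\Delta''\|$ are all at most $n^{\delta/2}$ with probability $1-O(n^{-C})$.

It remains to compute $M$ to entrywise accuracy $n^{-5}$, which suffices because $\|\xi\|=O(n^{3/2})$. We use color coding \cite{AYZ}, as in \cite{HS}. Color the nodes at random with $R+1$ colors. For each length and each pair of endpoints, the sum of $W_\gamma$ over paths with distinct colors is found by dynamic programming in $2^Rn^{O(1)}$ steps. Dividing by the probability that the colors are distinct, which is at least $e^{-R-1}$, gives an unbiased estimate. It is bounded by $e^{R+1}\sum_\gamma|W_\gamma|$. The mean of this bound is at most $nC^R$, so the bound is polynomial with probability $1-n^{-C}$. The average over polynomially many colorings then has the required accuracy, by Hoeffding's inequality.
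\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
Let $h$ be the cycle rank of the union, that is, $E-V$ plus the number of components. Call a node \emph{special} if it is an endpoint of a member or has degree at least three. Every other node has degree two, and every path through it uses both of its edges. The sum of $(\text{degree}-2)$ over all nodes is at most $2h$, so there are at most $2h+4m$ special nodes. They cut the union into at most $3h+4m$ chains, each of length at most $R$.

Up to relabeling of the nodes, a tuple is determined by the endpoints and length of each chain, together with the starting node and the set of chains of each member. Since $V\le m(R+1)$, there are at most $(\log n)^{C(h+1)}$ such patterns with cycle rank $h$. Each pattern accounts for at most $n^V$ tuples.

To bound an expectation, condition on the labels of the special nodes. The chains are then independent. We bound the contribution of a chain of length $l$ in three cases. Note that the $l$-fold composition of the kernel $H$ has entries at most $C\lambda^l$ in absolute value, and that $(1+O(p))^l=O(1)$.
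\begin{itemize}
\item The chain is one of the pairs $(v_i,w_i)$. Since $|c_{vw}|\le C(A_{vw}+p)$ and $|W_{vw}|\le1$, it contributes at most $C/n$.
\item It is not such a pair and is covered by one path. Given all labels, an edge has mean $\theta pH/(1-p)$. Averaging the interior labels gives at most $C(d\lambda^2/n)^l\le C(\zeta/n)^l$.
\item It is not such a pair and is covered by $i\ge2$ paths. Given all labels, an edge contributes at most $\lambda^ip(1+H)(1+O(p))$. Averaging gives at most $C(d\lambda^i/n)^l\le C(\zeta^i/n)^l$.
\end{itemize}
The expectation is therefore at most $C^{h+1}n^{-E}\zeta^{\sum_i|\gamma_i|}$ in absolute value. Finally $h\le m-(V-E)$, so the sum in the lemma is at most
\[
\sum_{i\le\min(\tau,m)}(\log n)^{C(m-i+1)}n^i\lesssim n^\tau.\qedhere
\]
\end{proof}

\subsection{Proof for Algorithm 1}

We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen \cite{MOS}. Let $\mu$ be a product measure on a finite space, and let $N_\alpha$ be the operator that resamples each coordinate independently with probability $\alpha$. If $q_2<q_1<1$ and $1-\alpha\le(1-q_1)/(1-q_2)$, then $\|N_\alpha F\|_{L^{q_2}(\mu)}\ge\|F\|_{L^{q_1}(\mu)}$ for all $F\ge0$. Taking $q_1=-q_2=\alpha/2$, we get for every event $\mathcal E$
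\begin{equation}\label{eq:reverse}
\int(N_\alpha\one_{\mathcal E})^{-\alpha/2}\,d\mu\le1/\mu(\mathcal E).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
We may fix the random bits of $\mathcal Y$ so that it still violates \eqref{eq:N}. Call a trial \emph{successful} if the event in \eqref{eq:N} occurs for its output and the labels $g\circ\iota$. Given $g$ and $\iota$, the trial graph has independent edges with probabilities
\[
a\,\frac d{n'}\{1+(1+\epsilon)H\}+\frac{\epsilon p}{1+\epsilon}=p(1+H).
\]
So it has the law of $\SBM(n,H)$ given the labels $g\circ\iota$.

\emph{Step 1: the labels.} Call a vector in $[K]^n$ \emph{good} if, given these labels, $\mathcal Y$ succeeds with probability at least $n^{-C}/2$. Good vectors have probability at least $n^{-C}/2$ under $\pi^{\otimes n}$. By Hoeffding's inequality there is a vector of label counts $\tau$, within $O(\sqrt{n\log n})$ of $n\pi$, such that a fraction at least $n^{-C}/4$ of the label vectors with counts $\tau$ are good.

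With high probability the label counts $N_k$ in $\mathcal V_1$ are within $O(\sqrt{n\log n})$ of their means. Fix such a $g$. The counts of $g\circ\iota$ are independent $\mathrm{Bin}(N_k,n/|\mathcal V_1|)$ variables conditioned to sum to $n$. Each has variance of order $n$ and mean within $O(\sqrt{n\log n})$ of $\tau_k$. By Stirling's formula the counts equal $\tau$ with probability $n^{-O(1)}$. Given its counts, $g\circ\iota$ is uniform. So $g\circ\iota$ is good for a fraction $n^{-O(1)}$ of the injections.

\emph{Step 2: the edges.} Fix such an injection, and let $\mu$ be the law of the trial graph. Put $\alpha=\epsilon/(5b)$. Whatever the value of an input entry, the conditional law of the trial entry is at least $\alpha$ times its marginal law. The passage from the input to the trial graph is thus a Markov kernel with output law $\mu$, followed by $N_\alpha$. Let $P_\iota(A)$ be the probability of success given the input. Jensen's inequality and \eqref{eq:reverse} give
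\[
\E\big[P_\iota(A)^{-\alpha/2}\mid g\big]\le2n^C.
\]
Hence $P_\iota(A)\ge n^{-C'}$ with probability at least $1-1/n$, for a constant $C'$. By Markov's inequality, with probability at least $1-2/n$ this holds for half of the injections found in Step 1. Given such an input, each trial succeeds with probability $n^{-O(1)}$. Polynomially many trials therefore include a success with high probability.

\emph{Step 3: rounding.} Let $h=\max|H(k,l)|$, and scale the output of a successful trial so that $\|y\|^2=n$. Clipping its entries to $[-2h/\eta_0,2h/\eta_0]$ changes the sum in \eqref{eq:N} by at most $\eta_0n/2$. The clipped vector is $\int_0^{2h/\eta_0}(\one\{y>t\}-\one\{y<-t\})\,dt$. So some recorded set satisfies
\[
\max_k\Big|\sum_{w\in\mathcal U}H(k,g_w)\Big|\ge\eta_1n,\qquad\eta_1=\eta_0^2/(8h).
\]

\emph{Step 4: selection.} Condition on the labels and edges within $\mathcal V_1$ and on all trials. For each recorded set, the summands of the score are independent and have bounded moments of every order. Their mean is
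\[
\sum_k\pi_k\Big\{\frac{(1+\epsilon)d}{n'}\sum_{w\in\mathcal U}H(k,g_w)\Big\}^2+O(1/n).
\]
The central moment of order $2i$ of the score is $O(n^{-i})$ for every fixed $i$. So with high probability all of the polynomially many scores are within $n^{-1/4}$ of their means. The set from Step 3 has mean score at least $\pi_{\min}d^2\eta_1^2-o(1)$, where $\pi_{\min}=\min_k\pi_k$. The selected set therefore satisfies
\[
\max_k\Big|\sum_{w\in\mathcal U}H(k,g_w)\Big|\ge\frac{\eta_1\sqrt{\pi_{\min}}}{4}\,n' .
\]
Since the rows of $H$ are centered, the left side is at most $Kh$ times the advantage of the output. The lemma follows with $\eta=\eta_1\sqrt{\pi_{\min}}/(4Kh)$.
\end{proof}

\end{document}
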